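# The Exponential Cost of Non-Contradictoriness for a Pair of DNFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the time needed to separate two sets $A, B \subseteq \{0,1\}^J$ by a pair of non-contradicting disjunctive normal forms (DNFs) depends on a bound $m$ on the sum of their depths. A single separating DNF of depth $m$ can be found in time polynomial in the size of the data, with the exponent $m$. For a pair, we show that the best exponent is at most $O(2^m/m^{1/2})$ and, under the Exponential Time Hypothesis (ETH), at least $\Omega(2^m/m^{3/2})$. If the bound may be exceeded by a factor $\rho \le m/48$, the exponent is still $\Omega(m\,2^{m/(12\rho)})$, whereas the factor $m/2$ is achieved with the exponent $m^2/4$. We also treat total functions: under ETH, the best exponent for fitting a function that has both a $k$-DNF and a $k$-CNF is $4^{k-\Theta(\log k)}$.

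## 1 Introduction

A classifier that is allowed to abstain can be written as two sets of rules, one for accepting and one for rejecting. If a person is to audit its decisions, every rule should be short. In addition, no input, whether seen in training or not, should trigger rules of both kinds. Stein and Andres (2021) formalize the learning of such classifiers as PARTIAL-SEPARATION: given disjoint sets $A, B \subseteq \{0,1\}^J$, find simple forms of functions $f, g$ with $f(A) = g(B) = \{1\}$ and $f + g \le 1$.

They ask whether this is easier than SEPARATION, the problem of separating $A$ and $B$ by one form. For decision trees, their reductions show that the two problems are equivalent. For DNFs, they prove the logarithmic inapproximability that holds for a single DNF as well.

Here, we ask the opposite question: can a pair be much *harder* to find than a single form? We consider DNFs regularized by depth, that is, by the largest number of literals in a term. NP-hardness does not tell the two problems apart. We therefore fix a bound $m$ on the depth, or on the sum of the two depths, and ask for the least exponent of a polynomial-time algorithm.

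We obtain the following bounds. The first row is classical. The lower bounds assume ETH.

| Sought | Exponent at least | Exponent at most |
|---|---|---|
| One DNF | | $m$ |
| A pair with $f+g\le 1$ | $\Omega(2^m/m^{3/2})$ | $O(2^m/m^{1/2})$ |
| A pair with $f+g=1$ | $\Omega(2^m/m^{11/2})$ | $O(2^m/m^{1/2})$ |
| A pair with $f+g\le1$, up to a factor $\rho \le m/48$ | $\Omega(m\,2^{m/(12\rho)})$ | $O(2^m/m^{1/2})$ |
| A pair with $f+g\le1$, up to the factor $m/2$ | | $m^2/4$ |

The difference shows already for short rules. Under the Strong ETH, the exponent for a pair with $m = 20$ is at least $1430$. Moreover, the problem for pairs is NP-complete for logarithmic $m$, where a single DNF can be found in quasi-polynomial time.

## 2 Related Work

The closest work is that of Stein and Andres (2021). Their reduction maps a set cover of size $k$ to a pair of DNFs whose depths sum to $k+1$. Thus, it cannot give an exponent more than linear in $m$. Pairs of DNFs also occur as the bi-theories of Boros et al. (2011) and as the overlap-free decision sets of Ignatiev et al. (2018). We are not aware of an earlier lower bound on the exponent that is superlinear in the depth.

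Learning one DNF of fixed depth is tractable (Valiant, 1984); see Brand et al. (2023) for a parameterized treatment. That a prescribed type of hypothesis can make learning hard goes back to Pitt and Valiant (1988), who bound the number of terms. Koch et al. (2023) and Bshouty (2023) derive lower bounds for learning decision trees from the inapproximability of parameterized set cover, which is due to Karthik et al. (2019) and Lin (2019). We use Lin's construction, too, but represent a cover of size $2^{m-O(\log m)}$ within depth $m$.

Toward upper bounds, Tuza (1985) bounds the number of points of a set-pair system in the sense of Bollobás (1965). Nagy and Patkós (2015) apply this method to count maximal intersecting families. Our exact algorithm is a direct application of the same method.

In query complexity, Balodis et al. (2021) construct a partial function with short certificates and an undefined input that is hard to certify. They do so by means of *everywhere almost-hittable* hypergraphs. The schemes of Definition 3 are such hypergraphs with free parameters, and the pair in Lemma 5 is modeled on their function. Our contribution here is to turn the number of hyperedges into a lower bound on the exponent, and to provide schemes in which this number is exponential.

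For total functions, we use a variant of the monotone address function (Wegener, 1985). We combine it with graph embeddings in the manner of Marx (2010) and with routing through random intermediate vertices (Valiant and Brebner, 1981).

## 3 Problem Statement

*Boolean labeled data* $D = (J, X, A, B)$ consists of a finite, non-empty set $J$ of variables, the space $X = \{0,1\}^J$ and disjoint, non-empty sets $A, B \subseteq X$. Its size is $|D| = |J|\,(|A|+|B|)$. We identify a point of $X$ with the set of variables to which it assigns 1. Thus, two points differ on their symmetric difference $x \triangle x'$. We write $[n] = \{1,\dots,n\}$.

A *term* is a conjunction of literals on distinct variables, regarded as a set of literals. A DNF $\theta$ is a set of terms, and $f_\theta$ is their disjunction. The *depth* $R(\theta)$, also known as the width, is the largest size of a term.

**Definition 1** (Stein and Andres, 2021). A pair $(\theta, \theta')$ of DNFs is *feasible* for $D$ iff
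$$f_\theta(A) = \{1\}, \qquad f_{\theta'}(B) = \{1\}, \qquad f_\theta + f_{\theta'} \le 1 .$$
It is *total* iff $f_\theta + f_{\theta'} = 1$. Its *cost* is $R(\theta) + R(\theta')$. Let $\mathrm{opt}(D)$ be the least cost of a feasible pair, and $\mathrm{opt}_{\mathrm{tot}}(D)$ that of a total feasible pair.

PARTIAL-SEPARABILITY is to decide, given $D$ and $m$, whether $\mathrm{opt}(D) \le m$. SEPARABILITY is to decide whether some DNF $\theta$ with $R(\theta) \le m$ has $f_\theta(A) = \{1\}$ and $f_\theta(B) = \{0\}$.

**Definition 2.** The *exponent* of a problem on data $D$ is the infimum of all $c \ge 1$ such that a random access machine solves it in time $O(|D|^c)$. For a fixed integer $m \ge 2$ and a fixed $\rho \ge 1$:

- $\eta(m)$ is the exponent of deciding whether $\mathrm{opt}(D) \le m$.
- $\eta_{\mathrm{tot}}(m)$ is the exponent of deciding whether $\mathrm{opt}_{\mathrm{tot}}(D) \le m$.
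- $\eta(m, \rho)$ is the exponent of distinguishing $\mathrm{opt}(D) \le m$ from $\mathrm{opt}(D) > \rho m$.

**Remark 1.**

a) The algorithm and the hidden constant may depend on $m$ and $\rho$. Hence, our lower bounds apply to running times $F(m)\,|D|^{c}$ for every function $F$. Clearly, $\eta(m,\rho) \le \eta(m,1) = \eta(m)$.

b) The exponent of SEPARABILITY is at most $m$. It suffices to search, for each $a \in A$ separately, for a set of at most $m$ variables that meets $a \triangle b$ for all $b \in B$. This takes time $O(|J|^m |A| |B|)$.

## 4 Preliminaries

### 4.1 Hypotheses

Let $\delta$ be the infimum of all $c \ge 0$ such that satisfiability of a CNF $\varphi$ with $n$ variables can be decided in time $2^{cn}\,\mathrm{poly}(|\varphi|)$. ETH implies $\delta > 0$, and the Strong ETH implies $\delta = 1$ (see Impagliazzo and Paturi, 2001).

ETH also implies that, for some $\delta' > 0$, 3-colorability of $n$-vertex graphs of maximum degree four cannot be decided in time $2^{\delta' n}\,\mathrm{poly}(n)$ (Cygan et al., 2017, Lemma 1).

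### 4.2 Selections

Two terms have no common satisfying point iff they *conflict*, that is, iff one contains the negation of a literal of the other. Thus, $f_\theta + f_{\theta'} \le 1$ iff every term of $\theta$ conflicts with every term of $\theta'$.

**Lemma 1.** *For any feasible pair $(\theta,\theta')$, there is a map $I \colon A \cup B \to 2^J$, called a selection, such that for all $a \in A$ and $b \in B$:*

1. *$|I(a)| \le R(\theta)$ and $|I(b)| \le R(\theta')$.*
2. *$I(a) \cap I(b) \cap (a \triangle b) \ne \emptyset$.*

*Proof.* For each $a$, choose a term of $\theta$ that it satisfies, and let $I(a)$ be the set of its variables. Do the same for $b$ and $\theta'$. The two terms conflict in some variable, and $a$ and $b$ differ in this variable. ∎

### 4.3 Set Pairs

A *set-pair system* is a finite family of pairs $(T_i, T_i')$ of finite sets such that $T_i \cap T_j' = \emptyset$ iff $i = j$. Bollobás (1965) shows that every such system satisfies
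$$\sum_i \binom{|T_i|+|T_i'|}{|T_i|}^{-1} \le 1 . \tag{1}$$
Let
$$\kappa(m) = \sum_{j=0}^{m-1} \binom{j}{\lfloor j/2 \rfloor} = O(2^m/m^{1/2}) .$$

**Lemma 2** (after Tuza, 1985). *If $|T_i| + |T_i'| \le m$ for all pairs of a set-pair system, the union of all its sets has at most $\kappa(m)$ elements.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Pass to a minimal subsystem with the same union. Now, every pair has an element that occurs in no other pair. Delete one such element from each pair. The result is a set-pair system with the bound $m-1$. By (1), it has at most $\binom{m-1}{\lfloor (m-1)/2 \rfloor}$ pairs, so at most this many elements were deleted. At most $\kappa(m-1)$ elements remain. ∎

### 4.4 Hitting Sets with a Gap

The next lemma is a version of the construction of Lin (2019). We include a proof because we need the partition into groups and the bound on the size.

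**Lemma 3.** *Fix $K, h \ge 1$. From a non-empty CNF $\varphi$ with $n \ge K$ variables, one can construct in time $2^{n/K}\,\mathrm{poly}(|\varphi|)$ disjoint sets $S_1, \dots, S_K$ of size at most $2^{\lceil n/K \rceil}$ and a non-empty family $\mathcal Q$ of $\mathrm{poly}(|\varphi|)$ subsets of $S = \bigcup_v S_v$ with the following properties:*

1. *If $\varphi$ is satisfiable, there are $s_v \in S_v$ such that $\{s_1, \dots, s_K\}$ meets every $Q \in \mathcal Q$.*
2. *Otherwise, every $H \subseteq S$ with $|H| \le h$ is disjoint from some $Q \in \mathcal Q$.*

*Proof.* Split the variables of $\varphi$ into $K$ non-empty blocks of size at most $\lceil n/K \rceil$. Let $S_v$ be the set of assignments to block $v$.

For every set $Z$ of at most $h^2$ variables and every map $c$ from $\{0,1\}^Z$ to the clauses of $\varphi$, include a set $Q_{Z,c}$ in $\mathcal Q$. It contains $s \in S$ iff there is a $\gamma \in \{0,1\}^Z$ such that $s$ agrees with $\gamma$ on their common variables and $s$ satisfies a literal of $c(\gamma)$. As $h$ is fixed, there are polynomially many such sets.

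(1) Let $s_1, \dots, s_K$ be the parts of a satisfying assignment. Given $Z$ and $c$, let $\gamma$ be the restriction of this assignment to $Z$. Some $s_v$ satisfies a literal of $c(\gamma)$. Thus, $s_v \in Q_{Z,c}$.

(2) For any two elements of $H$ from the same $S_v$, put into $Z$ a variable in which they differ. For every $\gamma \in \{0,1\}^Z$, the elements of $H$ that agree with $\gamma$ then belong to distinct blocks. Hence, they extend to one assignment of all variables. Let $c(\gamma)$ be a clause that this assignment violates. Then, $H \cap Q_{Z,c} = \emptyset$. ∎

## 5 Algorithms

Even for fixed $m$, the number of DNFs of depth $m$ is exponential in $|J|$. We show that a number of variables depending only on $m$ suffices.

**Lemma 4.** *For any feasible pair $(\theta, \theta')$ of cost at most $m$, there is a set $J' \subseteq J$ with $|J'| \le \kappa(m)$ such that deleting from all terms the literals on $J \setminus J'$ leaves the pair feasible. If the pair is total, it remains total.*

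*Proof.* Call $\mathcal T \subseteq \theta$ *sufficient* iff every set of at most $R(\theta')$ literals that meets all terms of $\mathcal T$ meets all terms of $\theta$. Clearly, $\theta$ is sufficient. Let $\mathcal T$ be a minimal sufficient set.

By minimality, there is for each $T_i \in \mathcal T$ a set $T_i'$ of at most $R(\theta')$ literals that meets all other terms of $\mathcal T$ but not all terms of $\theta$. As $\mathcal T$ is sufficient, $T_i \cap T_i' = \emptyset$. Hence, these pairs form a set-pair system. By Lemma 2, the set $J'$ of variables occurring in $\mathcal T$ has at most $\kappa(m)$ elements.

Consider any term of $\theta'$. The negations of its literals on $J'$ meet every term of $\mathcal T$, and therefore every term of $\theta$. So it conflicts with every term of $\theta$ in a variable of $J'$, and the deletion preserves $f_\theta + f_{\theta'} \le 1$. The other conditions are preserved because deleting literals can only increase $f_\theta$ and $f_{\theta'}$. ∎

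**Theorem 1.** *Both $\eta(m)$ and $\eta_{\mathrm{tot}}(m)$ are at most $\kappa(m) = O(2^m/m^{1/2})$.*

*Proof.* Enumerate all $J' \subseteq J$ with $|J'| \le \kappa(m)$. For each, there are constantly many pairs of DNFs on $J'$, and each pair can be checked in time $O(|A|+|B|)$. The search is complete by Lemma 4. ∎

The next bound follows from the classical conversion of certificates into a decision tree (Blum and Impagliazzo, 1987).

**Theorem 2.** *If $\mathrm{opt}(D) \le m$, a total feasible pair of cost at most $m^2/2$ can be found in time $O(|D|^{m^2/4})$. Moreover, $\eta(m, m/2) \le m^2/4$.*

*Proof.* Firstly, any pair with $f_\theta + f_{\theta'} \le 1$ admits a decision tree of depth at most $R(\theta)R(\theta')$ that outputs 1 on $f_\theta^{-1}(1)$ and 0 on $f_{\theta'}^{-1}(1)$. If one of the DNFs has no term, a leaf suffices. Otherwise, query all variables of one term of $\theta$. Every term of $\theta'$ contains one of these. So, for every outcome, each term of $\theta'$ is falsified or loses a literal, and we recurse.

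Thus, $\mathrm{opt}(D) \le m$ implies that a tree of depth at most $k = \lfloor m^2/4 \rfloor$ separates $A$ and $B$.

Secondly, trying every variable at the root and recursing finds such a tree, if one exists, in time $O(|J|^k(|A|+|B|))$. Its paths form a total feasible pair of cost at most $2k$. In particular, no such tree exists if $\mathrm{opt}(D) > m^2/2$. ∎

## 6 Hardness

### 6.1 Partial Functions

In this section, we encode a hitting set of size $K$ in a pair whose cost is logarithmic in $K$. Each element of the hitting set gets its own term in $\theta$, together with an address. A term of $\theta'$ conflicts with almost all of these terms through their addresses. It thus needs to mention only a few elements of the hitting set.

**Definition 3.** For positive integers $K, p, q, \tau$, a *$(K,p,q,\tau)$-scheme* consists of a finite set $Y$, subsets $P_1, \dots, P_K \subseteq Y$, not necessarily distinct, and a family $\mathcal E$ of non-empty subsets of $Y$ such that:

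1. $|P_v| \le p$ for all $v \in [K]$.
2. $|E| + |M(E)| \le q$ for all $E \in \mathcal E$, where $M(E) = \{v \in [K] \mid P_v \cap E = \emptyset\}$.
3. Every subset of $Y$ that meets all $E \in \mathcal E$ has at least $\tau$ elements.

**Definition 4.** Fix a scheme. For a CNF $\varphi$, let $S$ and $\mathcal Q$ be given by Lemma 3 with $h = (\tau+q+1)\,|\mathcal E|$. Let $J$ be the disjoint union of $Y$, $S$, a set $W$ of $q$ variables and one more variable $d$. The data $D_\varphi$ has the following points, for all $Q \in \mathcal Q$, $E \in \mathcal E$ and $w \in W$:
$$
\begin{aligned}
A \colon \quad & a_Q = Y \cup Q \cup \{d\}, & \quad & a_{Q,w} = Y \cup Q \cup \{w\}, \\
B \colon \quad & b_E = (Y \setminus E) \cup \{d\}, & & b'_Q = Y \cup Q .
\end{aligned}
$$
The sets $A$ and $B$ are disjoint because every $E$ is non-empty.

**Lemma 5.** *If $\varphi$ is satisfiable, then $\mathrm{opt}(D_\varphi) \le p+q+3$.*

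*Proof.* Take $s_1, \dots, s_K$ from Lemma 3(1). Let $\theta$ consist of the terms
$$d \wedge s_v \wedge \bigwedge_{y \in P_v} y \quad (v \in [K]), \qquad\qquad \bar d \wedge w \quad (w \in W),$$
and let $\theta'$ consist of the terms
$$d \wedge \bigwedge_{y \in E} \bar y \wedge \bigwedge_{v \in M(E)} \bar s_v \quad (E \in \mathcal E), \qquad\qquad \bar d \wedge \bigwedge_{w \in W} \bar w .$$

Firstly, $R(\theta) \le p+2$ and $R(\theta') \le q+1$.

Secondly, $a_Q$ satisfies the term of any $v$ with $s_v \in Q$, and $b_E$ satisfies the term of $E$. The point $a_{Q,w}$ satisfies $\bar d \wedge w$, and $b'_Q$ satisfies the last term of $\theta'$.

Thirdly, the terms of $v$ and $E$ conflict in $s_v$ if $v \in M(E)$, and in a variable of $P_v \cap E$ otherwise. Any other term of $\theta$ and term of $\theta'$ conflict in $d$ or in $W$. ∎

**Lemma 6.** *If $\varphi$ is unsatisfiable, then $\mathrm{opt}(D_\varphi) \ge \tau+q+2$.*

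*Proof.* Suppose $(\theta, \theta')$ is feasible and has cost at most $\tau+q+1$. Let $I$ be a selection according to Lemma 1, and let
$$H = S \cap \bigcup_{E \in \mathcal E} I(b_E) .$$
Then, $|H| \le h$. By Lemma 3(2), some $Q \in \mathcal Q$ is disjoint from $H$.

On the one hand, $a_Q \triangle b_E = E \cup Q$ and $I(b_E) \cap Q = \emptyset$ for all $E \in \mathcal E$. By Lemma 1(2), $I(a_Q)$ meets every $E$. Hence, it contains at least $\tau$ elements of $Y$. It also contains $d$, since $a_Q \triangle b'_Q = \{d\}$. Thus, $R(\theta) \ge \tau + 1$.

On the other hand, adding any one variable of $W \cup \{d\}$ to $b'_Q$ yields a point of $A$. Hence, $W \cup \{d\} \subseteq I(b'_Q)$, and $R(\theta') \ge q+1$.

Together, the cost is at least $\tau+q+2$, a contradiction. ∎

**Corollary 1.** *If a $(K,p,q,\tau)$-scheme with $p+q+3 \le m$ and $\tau+q+2 > \rho m$ exists, then $\eta(m,\rho) \ge \delta K$.*

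*Proof.* The scheme is fixed. So the size of $D_\varphi$ and the time to construct it are at most $2^{n/K}\,\mathrm{poly}(|\varphi|)$. By Lemmas 5 and 6, an algorithm with running time $O(|D|^c)$, where $c \ge 1$, decides satisfiability in time $2^{cn/K}\,\mathrm{poly}(|\varphi|)$. Thus, $c/K \ge \delta$. ∎

**Lemma 7.** *For $\ell \ge 3$ and $p = \lfloor \ell/2 \rfloor$, there is a $(K,\, p,\, \ell-p,\, p+2)$-scheme with $K \ge \binom{\ell}{p}/\ell$.*

*Proof.* Let $Y = \mathbb Z_\ell$. As in Graham and Sloane (1980), classify the $p$-subsets of $Y$ by their sum, and let $P_1, \dots, P_K$ be a largest class. Let $\mathcal E$ consist of all subsets of size $\ell-p-1 \ge 1$.

For $E \in \mathcal E$, the set $Y \setminus E$ has $p+1$ elements, so its $p$-subsets have distinct sums. Hence, $|M(E)| \le 1$ and $|E| + |M(E)| \le \ell - p$. Finally, the complement of any set of at most $p+1$ elements contains a member of $\mathcal E$. ∎

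**Theorem 3.** *For all $m \ge 6$,*
$$\eta(m) \;\ge\; \frac{\delta}{m-3} \binom{m-3}{\lfloor (m-3)/2 \rfloor} .$$
*In particular, ETH implies $\eta(m) = \Omega(2^m/m^{3/2})$.*

*Proof.* Apply Lemma 7 with $\ell = m-3$. Then, $p+q+3 = m$ and $\tau+q+2 = m+1$. The claim follows from Corollary 1 with $\rho = 1$. ∎

Under the Strong ETH, this bound is $14$ for $m = 12$ and $1430$ for $m = 20$. It exceeds the exponent of SEPARABILITY for every $m \ge 12$.

### 6.2 Total Functions

The pair in Lemma 5 need not be total. In this section, we show that abstention is not the cause of the hardness. We give a second reduction, whose positive instances admit a total pair and whose negative instances do not even admit a partial one.

**Definition 5.** Let $|Y| = \ell$ and $1 \le t \le \ell-2$. Two $t$-subsets $P, P'$ of $Y$ are *adjacent* iff $|P \cup P'| = t+1$. A family $\mathcal C$ of $t$-subsets is a *code* iff it is non-empty, every member is adjacent to another member, and every $(t+1)$-subset of $Y$ contains at most two members.

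A *constraint system* on $\mathcal C$ consists of disjoint sets $S_P$ with $|S_P| \ge 2$, one for each $P \in \mathcal C$, and a set of *forbidden* pairs in $S_P \times S_{P'}$ for any two adjacent members. It is *satisfiable* iff there are $s_P \in S_P$ such that no pair $(s_P, s_{P'})$ is forbidden.

The *data of the system* has the variables $Y$, $S = \bigcup_P S_P$ and $d$, and the following points:

- For each $P \in \mathcal C$, the point $a_P = P \cup S_P \cup \{d\}$ is in $A$. The $t+2$ points obtained from it by removing one element of $P$, or $d$, or all of $S_P$ are in $B$.
- For adjacent $P, P' \in \mathcal C$, the point $b_{PP'} = P \cup P' \cup \{d\}$ is in $B$. The $\ell-t+1$ points obtained from it by adding one further element of $Y$, or all of $S_P$, or all of $S_{P'}$ are in $A$.
- For each forbidden $(s,s') \in S_P \times S_{P'}$, the point $b_{PP'} \cup \big((S_P \cup S_{P'}) \setminus \{s,s'\}\big)$ is in $A$.

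Consider the condition
$$|x \cap Y| \ge t+2 \quad \text{or} \quad \big(\,|x \cap Y| \ge t, \;\; d \in x, \;\; x \cap S \neq \emptyset\,\big). \tag{2}$$
It holds for all $x \in A$ and for no $x \in B$. Thus, $A$ and $B$ are disjoint.

**Lemma 8.** *The data $D$ of a constraint system has the following properties:*

1. *If the system is satisfiable, there is a total feasible pair with $R(\theta) \le t+2$ and $R(\theta') \le \ell-t+1$.*
2. *If $\mathrm{opt}(D) \le \ell+3$, the system is satisfiable.*

*Proof.* (1) Given a solution $(s_P)$, define $f(x) = 1$ iff $|x \cap Y| \ge t+2$ or $P \cup \{d, s_P\} \subseteq x$ for some $P \in \mathcal C$. This is a DNF $\theta$ of depth $t+2$.

As $f(x) = 1$ implies (2), $f$ vanishes on $B$. The point of a forbidden pair $(s,s')$ contains $s_P$ or $s_{P'}$, since $(s,s') \ne (s_P, s_{P'})$. Thus, $f$ is 1 there. On the other points of $A$, it is 1 by definition.

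Now, let $f(x) = 0$ and $j = |x \cap Y|$, so that $j \le t+1$. We name at most $\ell-t+1$ variables outside $x$ whose vanishing forces $f = 0$.

- If $j < t$, take any $\ell-t+1$ elements of $Y \setminus x$.
- If $j \in \{t, t+1\}$, then $x$ contains at most $j-t+1$ members $P$ of $\mathcal C$. Take all $\ell - j$ elements of $Y \setminus x$ and, for each such $P$, one element of $\{d, s_P\} \setminus x$.

The conjunctions of the negations of these variables, one for each such $x$, form a DNF $\theta'$ of $1-f$.

(2) Let $I$ be a selection of a feasible pair of cost at most $\ell+3$. By Lemma 1, $I(a_P)$ meets each of the $t+2$ disjoint sets removed from $a_P$ in Definition 5. Likewise, $I(b_{PP'})$ meets each of the $\ell-t+1$ disjoint sets added to $b_{PP'}$. These two numbers sum to $\ell+3$. Hence, they are the depths of the two DNFs, and
$$I(a_P) = P \cup \{d, s_P\}, \qquad I(b_{PP'}) = \big(Y \setminus (P \cup P')\big) \cup \{s, s'\}$$
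for some $s_P, s \in S_P$ and $s' \in S_{P'}$.

These two sets must intersect, so $s = s_P$. By symmetry, $s' = s_{P'}$. If $(s,s')$ were forbidden, the corresponding point of $A$ would agree with $b_{PP'}$ on $I(b_{PP'})$, contrary to Lemma 1. Thus, $(s_P)$ is a solution. ∎

We now need a large and well-connected code. For sufficiently large $m$, let
$$\lambda = \lceil \log_2 m \rceil, \qquad u = m-3-4\lambda, \qquad p = \lfloor u/2 \rfloor .$$
Let $\Gamma$ be the Johnson graph, whose vertices are the $p$-subsets of $\mathbb Z_u$, with adjacency as in Definition 5. It is vertex-transitive and has diameter $p$. The number of its vertices is
$$|\Gamma| = \binom{u}{p} = \Omega(2^m/m^{9/2}) . \tag{3}$$

**Lemma 9.** *There is a code $\mathcal C$ with $\ell = m-3$ and $t = p+2\lambda$, partitioned into non-empty classes $\mathcal C_V$, one for each vertex $V$ of $\Gamma$, such that:*

1. *Every class is connected under adjacency.*
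2. *If $V$ and $V'$ are adjacent in $\Gamma$, some member of $\mathcal C_V$ is adjacent to some member of $\mathcal C_{V'}$.*

*Proof.* Let $Y$ be the disjoint union of $\mathbb Z_u$ and $[2\lambda] \times \{0,1\}$. For a vertex $V$ and strings $z, z' \in \{0,1\}^\lambda$ with the concatenation $zz'$, let
$$\langle V, z, z' \rangle = V \cup \{(i, (zz')_i) \mid i \in [2\lambda]\} .$$
Let $\sigma(V) \in \{0,1\}^\lambda$ be the binary representation of the sum of $V$ modulo $u$. Define
$$\mathcal C_V = \{\langle V, z, z' \rangle \mid \sigma(V) \in \{z, z'\}\} .$$

(1) Members of $\mathcal C_V$ whose strings differ in one bit are adjacent. The strings form two subcubes of dimension $\lambda$ with a common point. So $\mathcal C_V$ is connected, and every member has a neighbor.

(2) Take $\langle V, \sigma(V), \sigma(V') \rangle$ and $\langle V', \sigma(V), \sigma(V') \rangle$.

Finally, consider a $(t+1)$-set obtained by adding an element $y$ to a member $\langle V, z, z' \rangle$. If $y \notin \mathbb Z_u$, all members it contains have the first component $V$, and there are two choices for the strings. If $y \in \mathbb Z_u$, all members it contains have the strings $z, z'$. The $p$-subsets of $V \cup \{y\}$ have distinct sums, so at most two of them qualify. Thus, $\mathcal C$ is a code. ∎

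An *embedding* of a graph $G$ assigns to each vertex $g$ a non-empty, connected set $Z(g)$ of vertices of $\Gamma$ such that $Z(g) \cap Z(g') \neq \emptyset$ for every edge $gg'$. Let $G_V = \{g \mid V \in Z(g)\}$. The *load* of the embedding is $\max_V |G_V|$.

**Lemma 10.** *From a graph $G$ and an embedding of load $L$, one can construct in time $2^{O(m)}\, 27^L\, \mathrm{poly}(|G|)$ the data of a constraint system on $\mathcal C$ that is satisfiable iff $G$ is 3-colorable. The data has size at most $2^{O(m)}\, 27^L$.*

*Proof.* For $P \in \mathcal C_V$, let $S_P$ contain two copies of every map $G_V \to [3]$. For adjacent members, forbid a pair of maps iff they disagree on a common vertex or one of them gives the same color to both ends of an edge. The data has at most $2^{O(m)} 3^L$ variables and $2^{O(m)} 9^L$ points.

The restrictions of a proper coloring of $G$ form a solution. Conversely, consider any solution. Every chosen map is proper, as every member has a neighbor. For each vertex $g$, the set $\bigcup_{V \in Z(g)} \mathcal C_V$ is connected by Lemma 9, so all chosen maps defined at $g$ give it the same color. Every edge lies in some $G_V$. Thus, the resulting coloring of $G$ is proper. ∎

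**Lemma 11.** *Let $G$ be a graph with $n$ vertices, none of them isolated.*

1. *If $m$ is fixed and $G$ has maximum degree four, an embedding of load at most $4(p+1)n/|\Gamma| + O(1)$ can be found in polynomial time.*
2. *If $n \le 2^{\lfloor p/2 \rfloor}$, an embedding of load at most $2$ can be found in time $2^{O(m)}$.*

*Proof.* (1) Give each vertex of $G$ a *home* in $\Gamma$, using no home more than $\lceil n/|\Gamma| \rceil$ times. For each edge $gg'$, choose a uniformly random vertex of $\Gamma$ and uniformly random shortest paths to it from the homes of $g$ and $g'$. Add the first path to $Z(g)$ and the second to $Z(g')$. Every outcome is an embedding.

By vertex-transitivity, a random shortest path between two independent uniform vertices contains a given vertex $V$ with probability at most $(p+1)/|\Gamma|$. Summed over all $|\Gamma|$ starting points, the probabilities of visiting $V$ thus amount to at most $p+1$. At most $4\lceil n/|\Gamma| \rceil$ paths start at any home. So the expected number of paths through $V$ is at most $4(p+1)\lceil n/|\Gamma| \rceil$.

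To remove the randomness, orient the edges arbitrarily and group them by their pair of homes. Distribute the edges of each group over the possible pairs of paths in proportion to their probabilities, rounding each number up or down. The numbers of groups and of pairs of paths depend only on $m$. Hence, the number of paths through $V$ exceeds the above expectation by $O(1)$.

(2) Choosing one element from each of $p$ disjoint pairs in $\mathbb Z_u$ exhibits a $p$-dimensional hypercube in $\Gamma$. It contains a cube $C \times C$ with $C = \{0,1\}^{\lfloor p/2 \rfloor}$. Identify the vertices of $G$ with distinct elements of $C$, and let $Z(g) = (\{g\} \times C) \cup (C \times \{g\})$. These sets are connected and intersect pairwise. No vertex lies in more than two of them. ∎

**Theorem 4.** *Assume ETH.*

1. *$\eta_{\mathrm{tot}}(m) = \Omega(2^m/m^{11/2})$.*
2. *Consider the problem of deciding whether some function $f$ with $f(A) = \{1\}$ and $f(B) = \{0\}$ has both a $k$-DNF and a $k$-CNF, that is, certificate complexity at most $k$. Its exponent is $\Omega(4^k/k^{11/2})$ and $O(4^k/k^{1/2})$.*

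*Proof.* (1) Fix a sufficiently large $m$, and let $G$ be a graph of maximum degree four with $n$ vertices. We may delete its isolated vertices. Construct $D$ by Lemmas 10 and 11(1). By Lemma 8, $\mathrm{opt}_{\mathrm{tot}}(D) \le m$ if $G$ is 3-colorable, and $\mathrm{opt}_{\mathrm{tot}}(D) \ge \mathrm{opt}(D) > m$ otherwise.

An algorithm with running time $O(|D|^c)$ thus decides 3-colorability in time $27^{4c(p+1)n/|\Gamma|}\,\mathrm{poly}(n)$. By Section 4.1 and (3),
$$c \;\ge\; \frac{\delta'\,|\Gamma|}{4(p+1)\log_2 27} \;=\; \Omega(2^m/m^{11/2}) .$$

(2) Such a function exists iff there is a total feasible pair in which both depths are at most $k$. For $m = 2k$, the number $u$ is odd, and $t+2 = \ell-t+1 = k$. So the instances from (1) give the lower bound. The upper bound follows as in Theorem 1, because Lemma 4 increases neither depth. ∎

**Remark 2.** By the argument of Pitt and Valiant (1988), this bound transfers to proper PAC learning under the randomized version of ETH. Suppose a learner outputs both forms in time $O((|J|/\epsilon)^c)$. Run it on the uniform distribution on $A \cup B$ with $\epsilon = 1/(2|A|+2|B|)$, and check whether its output is a feasible pair of cost at most $2k$. The check takes time $|D|^{O(k)}$. This decides the above instances, so $c = \Omega(4^k/k^{11/2})$. If either form alone is accepted, the exponent $O(k)$ suffices (Valiant, 1984).

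**Theorem 5.** *PARTIAL-SEPARABILITY is NP-complete even for instances with $m \le \log_2 |D|$. For such instances, SEPARABILITY can be decided in time $|D|^{O(\log |D|)}$.*

*Proof.* The problem is in NP because one term per labeled point suffices. Given a graph with $n$ vertices, none of them isolated, choose a sufficiently large $m = O(\log n)$ with $n \le 2^{\lfloor p/2 \rfloor}$. Lemmas 8, 10 and 11(2) give a polynomial-time reduction from 3-colorability. The data has at least $|\Gamma|$ variables and at least $|\Gamma|$ points. By (3), $|D| \ge |\Gamma|^2 \ge 2^m$ for large $m$. The second claim follows from the search in Remark 1b. ∎

## 7 Hardness of Approximation

In Lemma 6, the gap is governed by the parameter $\tau$ of the scheme. We now construct schemes in which $\tau$ is much larger than $p+q$, while $K$ remains large.

**Lemma 12.** *For all integers $s, t \ge 1$ and $r \ge 4$, there is an $\big(s\,2^{r-4},\; tr,\; 2s,\; t(s+1)\big)$-scheme.*

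*Proof.* Let $K = s\,2^{r-4}$. Firstly, we find sets $C_1, \dots, C_K \subseteq [2s]$ of size at most $r$ such that every $s$-subset $F$ of $[2s]$ is disjoint from at most $s$ of them.

Let each $C_v$ consist of $r$ uniform samples from $[2s]$, all independent. A fixed $F$ is disjoint from $C_v$ with probability $2^{-r}$. So the probability that some $F$ is disjoint from $s+1$ of the sets is at most
$$\binom{2s}{s} \binom{K}{s+1} 2^{-r(s+1)} \;\le\; 4^s \left(\frac{eK\,2^{-r}}{s+1}\right)^{s+1} \le\; 4^s \left(\frac{e}{16}\right)^{s+1} <\; 1 .$$
Thus, such sets exist.

Secondly, define
$$Y = [t] \times [2s], \qquad P_v = [t] \times C_v, \qquad \mathcal E = \big\{\{i\} \times F \;\big|\; i \in [t],\ F \subseteq [2s],\ |F| = s\big\} .$$
Then, $|P_v| \le tr$. For $E = \{i\} \times F$, we have $v \in M(E)$ iff $C_v \cap F = \emptyset$. Hence, $|E| + |M(E)| \le 2s$. Finally, a set of fewer than $t(s+1)$ elements of $Y$ has at most $s$ elements in some row $\{i\} \times [2s]$. It is therefore disjoint from a member of $\mathcal E$. ∎

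**Theorem 6.** *For all $\rho \ge 1$ and all integers $m \ge 48\rho$,*
$$\eta(m, \rho) \;\ge\; \delta\, m\, 2^{m/(12\rho) - 8} .$$

*Proof.* Apply Lemma 12 with
$$s = \lfloor m/5 \rfloor, \qquad t = \lceil 5\rho \rceil \le 6\rho, \qquad r = \lfloor m/(12\rho) \rfloor \ge 4 .$$
As $m \ge 48$,
$$p+q+3 \;=\; tr + 2s + 3 \;\le\; \tfrac{m}{2} + \tfrac{2m}{5} + 3 \;\le\; m .$$
Moreover, $\tau = t(s+1) > 5\rho \cdot m/5 = \rho m$, and
$$K = s\,2^{r-4} \;\ge\; \tfrac{m}{8}\, 2^{m/(12\rho)-5} .$$
The claim follows from Corollary 1. ∎

**Corollary 2.** *Assume ETH.*

1. *For every constant $\rho \ge 1$, we have $\eta(m, \rho) = 2^{\Theta(m)}$.*
2. *An exponent polynomial in $m$ suffices for the ratio $\rho = m/2$, and it requires $\rho = \Omega(m/\log m)$.*

*Proof.* (1) holds by Theorems 1 and 6.

(2) The first claim is Theorem 2. For the second, let $\eta(m,\rho) \le m^{O(1)}$. Then, either $\rho > m/48$, or Theorem 6 gives $m/(12\rho) = O(\log m)$. ∎

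## 8 Conclusion

We asked whether a non-contradicting pair of DNFs can be much harder to find than a single DNF. Under ETH, it can: the exponent for a pair with the depth bound $m$ is $2^{m-\Theta(\log m)}$, against at most $m$ for one DNF. Requiring the pair to be total changes this exponent by at most a polynomial factor. Allowing any constant approximation ratio leaves it exponential. For DNFs regularized by depth, and in terms of exponents, the hypothesis examined by Stein and Andres (2021) thus fails, with an exponential gap in the opposite direction.

Two gaps remain. Our upper and lower bounds on $\eta(m)$ differ by a factor $O(m)$. For ratios $\rho$ that grow with $m$ but stay well below $m/\log m$, we have no algorithm that matches Theorem 6.
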